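# Approximating the Vehicle Routing Problem with Few Transhipment Facilities

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how the number of facilities governs the approximability of the Vehicle Routing Problem with Transhipment Facilities (VRPTF). Routing costs are assumed to be symmetric and to satisfy the triangle inequality. Demands are arbitrary integers, assignment costs are arbitrary nonnegative numbers, and no capacity is ever exceeded. For $n$ customers, $m$ facilities, vehicle capacity $Q$ and any fixed $\varepsilon>0$, we give a $(3+\ln 2+\varepsilon)$-approximation algorithm whose running time is $(2Q)^{O(m)}$ times a polynomial in the input size. Under the Exponential Time Hypothesis, no finite ratio is attainable in time $2^{o(n)}Q^{o(m)}$. We also give an algorithm that is polynomial for all $m$ and $Q$. It attains the same ratio up to an additive term of $O(m)$ times the largest distance from the depot, and a term of this order is necessary unless P = NP.

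**Keywords:** *transhipment facilities, approximation algorithm, local search, logarithmic barrier*

## 1 Introduction

A distributor that works with third-party carriers can deliver an order itself, or leave it at a carrier's facility and pay for the last leg. Baldacci, Ngueveu and Wolfler Calvo (2017) model this choice as the VRPTF and solve it by branch-and-cut-and-price. Three features of their application matter here:

- Assignment costs come from contracts that differ between carriers, so they need not resemble distances.
- A facility is visited at most once, so it receives at most one vehicle load.
- Facilities are few. The real-world instances have between 4 and 18 of them, against 54 to 164 customers.

Without facilities, the problem is the Capacitated Vehicle Routing Problem (CVRP), which has constant-factor approximation algorithms. The question addressed in this paper is what each additional facility costs, in solution quality and in running time. We show that the ratio need not grow with the number of facilities at all. Each facility multiplies the running time by a power of $2Q$, and such a factor is already needed to pack the orders into the facilities.

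### 1.1 Literature review

For the metric CVRP with unsplittable demands, Altinkemer and Gavish (1987) obtained the ratio 3.5 by extending the tour partitioning method of Haimovich and Rinnooy Kan (1985). Blauth et al. (2023) gave the first improvement. Friggstad et al. (2022) reached $2.5+\ln 2+\varepsilon$ by covering large demands with a linear program, and Zhao and Xiao (2026a) report about 3.147. In all these results the set of nodes to be visited is given.

We know of no published approximation guarantee for the VRPTF. Related problems with facilities include location routing (Harks et al. 2013, Carrasco Heine et al. 2021), capacitated connected facility location (Friggstad et al. 2016) and capacitated-cable facility location (Zhao and Xiao 2026b). These works measure the cost of reaching a customer in the underlying metric. Several of them also omit or relax the facility capacities. They therefore do not apply to contract tariffs.

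The single-visit rule links the VRPTF to quota problems. Take unit demands and one free facility at the depot, let $Q$ be the number of cities, and add $k$ very remote customers. The remote customers use $k$ units of the facility, so a vehicle must visit at least $k$ cities. This is the $k$-TSP, for which the best published ratio is 2 (Garg 2005; see Gholami et al. 2026). Algorithms for one quota search over one Lagrangean multiplier (Chudak et al. 2004, Arora and Karakostas 2006). Several quotas lead to the covering Steiner problem, for which the known general guarantees are polylogarithmic (Konjevod et al. 2002, Gupta and Srinivasan 2006). The VRPTF adds vehicle capacities, a choice among facilities, and the exact packing of unsplittable demands.

Our algorithms use several ideas from earlier work:

- The comparison of a tree with paths is due to Chaudhuri et al. (2003) and Post and Swamy (2015). We use the form proved by Dezfuli et al. (2022).
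- Guessing a few nodes of an optimal solution follows Arora and Karakostas (2006).
- The final rounding of assignments follows Lenstra et al. (1990).
- Lemma 1 adapts the routing method of Friggstad et al. (2022).
- The logarithmic barrier is classical (Fiacco and McCormick 1968).

### 1.2 Contributions of this paper

Let $R^*$ and $D^*$ be the routing and assignment costs of an optimal solution, let $OPT=R^*+D^*$, and let $\bar r$ be the largest routing cost between the depot and a node. For metric routing costs, integer demands and fixed $\varepsilon$, we prove the following.

1. A solution of cost at most $(3+\ln 2)R^*+D^*+O(\varepsilon)OPT$ can be found in time $(2Q)^{O(m)}$ times a polynomial (Theorem 3). The ratio is below 3.7 for small $\varepsilon$. For a fixed vehicle capacity, the time is polynomial whenever $m=O(\log n)$.
2. For all $m$ and $Q$, a solution of cost at most $(3+\ln 2+O(\varepsilon))OPT+O(m\bar r/\varepsilon^4)$ can be found in polynomial time (Theorem 2).
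3. The order of the exponent in the first result is optimal under the Exponential Time Hypothesis (ETH). The order $m\bar r$ in the second is optimal unless P = NP (Theorem 4).

The results are theoretical. The constants that depend on $\varepsilon$ are large, and no computational experiments are reported.

Section 2 states the problem and shows how to route a given set of stops. Section 3 presents the local search on which both algorithms rest. Sections 4 and 5 describe the two algorithms, Section 6 gives the lower bounds, and Section 7 concludes. All proofs are collected in the e-companion.

## 2 Problem description and routing of given stops

The nodes are a depot $0$, a set $V_C$ of $n$ customers and a set $V_F$ of $m\ge1$ facilities. Customer $i$ has an integer demand $1\le q_i\le Q$. It is either visited by a vehicle, or assigned to one facility $j\in F_i\subseteq V_F$ at cost $d_{ij}\ge0$. The routing costs $r_{uv}\ge 0$ are symmetric and satisfy the triangle inequality. After scaling, all costs are integers. We write $|I|$ for the binary size of the instance.

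The *stops* of a solution are its visited customers and its used facilities. The *load* $q_v$ of a stop is its demand, or the total demand assigned to it. Every stop lies on exactly one route through the depot, and the load of a route is at most $Q$. The number of routes is free. The objective is the sum of the routing and assignment costs.

Fix a rational $0<\varepsilon\le1/2$. A customer or stop is *big* if $q_v>\varepsilon Q$, and *small* otherwise. Define

$$w_v=\frac{2q_vr_{0v}}{Q},\qquad \hat w_v=\frac{w_v}{1-\varepsilon}\le 2w_v .$$

For a vector $y$ and a set $X$, we write $y(X)=\sum_{v\in X}y_v$. A route costs at least twice the distance to its farthest stop. Hence a solution with routing cost $R$ and stop set $X$ satisfies

$$w(X)\le R. \tag{1}$$

**Lemma 1** *Let $X$ be a set of stops with loads in $(0,Q]$, and let $C$ be a tour through $X\cup\{0\}$. Suppose that the big stops alone can be served at cost $R$. Then routes serving $X$, of total cost at most*

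$$r(C)+\hat w(X)+(\ln2+\varepsilon)R,$$

*can be found in time $|I|^{O(1/\varepsilon)}$.*

Doubling a tree gives a tour. The remaining task is therefore to choose the stops so that twice a spanning tree, the charges $\hat w$ and the assignment costs have a small sum.

## 3 An arborescence problem with facility budgets

This section solves an auxiliary problem, called AP, up to an additive error that is linear in $m$.

AP is defined on a complete digraph with root $0$ and a set $W$ of $N\ge1$ further nodes. Arc costs satisfy $0\le c_{uv}\le\delta$ for a given $\delta>0$. Each $i\in W$ has an integer demand $q_i\ge0$, a possibly empty set $F_i$ of facilities, and assignment costs $d_{ij}\ge0$. Facility $j$ has an integer budget $b_j\ge0$.

A solution consists of an arborescence $T$ rooted at $0$ and an assignment of each node $i$ outside $T$ to a facility in $F_i$. The demand assigned to facility $j$ must not exceed $b_j$. The cost is $c(T)$ plus the assignment costs. A *path solution* is a solution whose arborescence is a single path.

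**Theorem 1** *In time polynomial in the input size and $1/\varepsilon$, one can find a solution of AP of cost at most*

$$(1+2\varepsilon)\,\Omega+2^{19}m\delta/\varepsilon^4,$$

*where $\Omega$ is the minimum cost of a path solution.*

### 3.1 Two tools

The first tool is Theorem 3.1 of Dezfuli et al. (2022).

**Lemma 2** *Consider a rooted digraph with nonnegative arc costs and nonnegative node penalties. In polynomial time one can find a rooted arborescence whose cost, plus the penalties of the nodes it misses, is at most the same quantity for every collection of walks starting at the root.*

The second tool divides an arborescence into parts that depend on one outside node each.

**Lemma 3** *Let the non-root nodes of an arborescence have weights in $[0,\gamma]$, with total $\omega$. They can be partitioned into sets $X_1,\dots,X_K$, with $1\le K\le1+\omega/\gamma$, each of weight at most $3\gamma$. Moreover, each $X_t$ has an* anchor *$h_t\notin X_t$ such that every node of $X_t$ has its parent in $X_t\cup\{h_t\}$. The last set may be empty.*

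### 3.2 Prices and potential

Set

$$\gamma=16\delta/\varepsilon,\qquad \eta=2^{18}\delta/\varepsilon^4 .$$

The search maintains an arborescence $T$ on $\{0\}\cup U$ and a fractional assignment $z\ge0$ of $\bar U=W\setminus U$. Thus $\sum_{j\in F_i}z_{ij}=1$ for $i\in\bar U$, and all other entries of $z$ are zero. The *slacks*

$$s_j=b_j+1-\sum_i q_iz_{ij}$$

are kept strictly positive. With $d(z)=\sum_{i,j}d_{ij}z_{ij}$, define

$$H(z)=d(z)-\eta\sum_j\ln\frac{s_j}{b_j+1},\qquad \Psi=c(T)+H(z).$$

The function $H$ is defined for every $z\ge0$ with positive slacks. It is nonnegative and nondecreasing in each entry.

The current *price* of facility $j$ is $\lambda_j=\eta/s_j$. The *priced cost* of a vector $y$ is $p(y)=\sum_{i,j}(d_{ij}+q_i\lambda_j)y_{ij}$.

**Lemma 4** *Let $z'=z-z^-+z^+$, where $0\le z^-\le z$ and $z^+\ge0$. Put $P=p(z^-)$ and $P'=p(z^+)$. If $P'\le\eta/2$, then $z'$ has positive slacks and*

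$$H(z')-H(z)\le P'-P+\frac{P^2+P'^2}{\eta}.$$

Let $\mu_i=\min_{j\in F_i}(d_{ij}+q_i\lambda_j)$, with $\mu_i=\infty$ if $F_i=\emptyset$. The *penalty* of node $i$ is

$$\pi_i=\sum_j(d_{ij}+q_i\lambda_j)z_{ij}\quad(i\in\bar U),\qquad \pi_i=\min\{\mu_i,2\delta\}\quad(i\in U).$$

We write $c_T(X)$ for the cost of the arcs of $T$ whose heads lie in $X$.

### 3.3 Procedure LS

Procedure LS starts with every node as a child of the root. Whenever a node enters $T$, its assignment is withdrawn. After each change, the prices are recomputed and the procedure returns to Step 1.

**Step 1.** *Visit an expensive node.* If some $i\in\bar U$ has $\pi_i>2\delta$, make it a child of the root.

**Step 2.** *Shift an assignment.* If some $i\in\bar U$ has $\pi_i>\mu_i+\delta/N$, multiply its assignment by $1-1/N$. Give the freed fraction $1/N$ to a facility attaining $\mu_i$.

**Step 3.** *Rebuild a part of the arborescence.* Apply Lemma 3 to $T$, giving each node the cost of its entering arc as weight. For each resulting set $X_t$, do the following.

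(i) Let $k_t$ be the number of anchors lying in $X_t$, and let $Y_t$ be the set of the other nodes of $X_t$. Obtain $T_t$ from $T$ by deleting $Y_t$ and making these $k_t$ anchors children of the root.

(ii) Contract $T_t$ into the root. Apply Lemma 2 to the nodes $Y_t\cup\bar U$, with arc costs $(1+\varepsilon)c$ and penalties $\pi$. Add as a child of the root every missed node of $Y_t$ with penalty $2\delta$. The result extends $T_t$ by a node set $Z_t$, using arcs of total $c$-cost $\kappa_t$.

(iii) Compute $\Pi_t=\pi(Z_t\cap\bar U)$ and

$$G_t=c_T(X_t)-k_t\delta-(1+\varepsilon)\kappa_t+\Pi_t-\pi(Y_t\setminus Z_t).$$

If some $t$ has $G_t\ge\delta$, make one of the following changes.

(a) If $\Pi_t\le12\gamma/\varepsilon$, replace $T$ by the extension of $T_t$. Assign each $i\in Y_t\setminus Z_t$ to a facility attaining $\mu_i$.

(b) Otherwise, take the arcs of the extension whose heads lie in $Z_t\cap\bar U$. They form an arborescence $J$ when $T$ is contracted into the root. Apply Lemma 3 to $J$ with weights $\pi$, and select a set $X$ maximizing $\pi(X)-c_J(X)$. Add $X$ to $T$ with its entering arcs. If the anchor of $X$ is not the contracted root, add it as a child of $0$.

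**Step 4.** *Round.* When no change applies, replace $z$ by a basic optimal solution of the linear program that assigns $\bar U$ at minimum cost without increasing any facility load. Make every node that is still split a child of the root.

**Lemma 5** *Every change in Steps 1–3 keeps the slacks positive and decreases $\Psi$ by at least $\delta/(2N^2)$.*

At termination, the $K$ failed attempts of Step 3 together compare $T$ with any path solution, and each arc of the path is used in only one attempt. The barrier then converts this comparison of priced costs into a comparison of true costs, at a loss of $\eta$ per facility. This is how Theorem 1 is proved.

## 4 A polynomial algorithm for any number of facilities

If $\bar r=0$, visiting all customers costs nothing. Otherwise, define an instance of AP by

$$W=V_C,\qquad c_{uv}=2r_{uv}+\hat w_v,\qquad \delta=8\bar r,\qquad b_j=Q,$$

and replace $F_i$ by the empty set for every big customer. Run Procedure LS. Double and shortcut its arborescence, and apply Lemma 1 to the resulting tour. Finally, give each used facility a route of its own.

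**Theorem 2** *For metric routing costs, this algorithm runs in time $|I|^{O(1/\varepsilon)}$ and returns a feasible VRPTF solution of cost at most*

$$(3+\ln2+11\varepsilon)R^*+(1+2\varepsilon)D^*+2^{23}m\bar r/\varepsilon^4 .$$

## 5 A constant-factor algorithm

The additive term arises because connecting one more customer may cost as much as $\bar r$. To remove it, we guess a small set of stops, called the skeleton. Customers near the skeleton are cheap to connect and are left to Procedure LS. The other customers must be transhipped, and they are packed exactly by dynamic programming.

### 5.1 Truncated routing costs

For $\Delta>0$, let $r^\Delta_{uv}=\min\{r_{uv},\Delta\}$. Let $\mathrm{mst}(X)$ and $\mathrm{mst}^\Delta(X)$ be the minimum spanning tree costs of $X$ under $r$ and $r^\Delta$.

**Lemma 6** *Let $O$ be a tour, and let $S$ be a subset of its nodes such that every node of $O$ is within distance $\varepsilon\Delta$ of $S$. Let $X\supseteq S$ be any node set whose nodes are all within distance $\varepsilon\Delta$ of $S$. Then*

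$$\mathrm{mst}(X)\le \mathrm{mst}^\Delta(X)+r(O)-r^\Delta(O)+2\varepsilon\,r(O).$$

### 5.2 The algorithm

The algorithm tries all the choices below and returns the cheapest solution found.

**Step 1.** *Choose a scale.* Let $B$ be a power of two between $2^{-5}$ and $4\sum_{i\in V_C}r_{0i}+1$. Set

$$\Delta=\frac{\varepsilon^5B}{2^{21}m},\qquad \tau=\varepsilon\Delta,\qquad h=\frac B\tau=\frac{2^{21}m}{\varepsilon^6}.$$

Call a customer *far* if $r_{0i}>\tau$, and *near* otherwise. Discard $B$ if there are more than $2hQ$ far customers.

**Step 2.** *Choose a skeleton.* Choose integers $0\le L'_j\le L_j\le Q$ for every facility, and a set $S_0$ of at most $3h/\varepsilon$ far customers. The skeleton $S$ consists of the depot, the set $S_0$, all near big customers, and the facilities with $L_j>0$. These facilities are treated as stops of load $L_j$.

A customer $i\notin S$ is *flexible* if it is small, satisfies $w_i\le\Delta$, and is within distance $\tau$ of $S$. The other customers outside $S$ are *rigid*.

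**Step 3.** *Pack the rigid customers.* By dynamic programming over load vectors, find a cheapest assignment of all rigid customers that gives facility $j$ exactly the load $L'_j$. Discard the choice if none exists.

**Step 4.** *Decide the flexible customers.* Let $W$ consist of $S\setminus\{0\}$ and the flexible customers. Skeleton nodes have empty facility sets. Put $b_j=L_j-L'_j$, $\delta=4\Delta$ and

$$c_{uv}=\begin{cases}2r^\Delta_{uv}+\hat w_v,& v\text{ flexible},\\ 2r^\Delta_{uv},& v\in S.\end{cases}$$

Run Procedure LS, unless $W$ is empty, and let $T$ be the resulting arborescence.

**Step 5.** *Route.* Compute a minimum spanning tree of the nodes of $T$ under $r$. Double and shortcut it, and apply Lemma 1.

Facility $j$ receives at most $L_j$ units, so every solution produced is feasible.

**Theorem 3** *For metric routing costs and integer demands, this algorithm runs in time $(2Q)^{O(m/\varepsilon^7)}|I|^{O(1/\varepsilon)}$ and returns a feasible VRPTF solution of cost at most*

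$$(3+\ln2)R^*+D^*+74\,\varepsilon\,OPT .$$

## 6 Lower bounds

Bringmann et al. (2026, Theorem 1.1) prove that, under ETH, one cannot decide in time $2^{o(n)}Q^{o(m)}$ whether $n$ items fit into $m$ bins of capacity $Q$. Direct reductions from this problem and from Partition give the following limits.

**Theorem 4** *Let $\alpha$ be any finite-valued function of the instance. The following statements hold even if the routing costs are distances in a star and all assignment costs are zero.*

*(i) Under ETH, no algorithm running in time $2^{o(n)}Q^{o(m)}$ always returns a solution of cost at most $\alpha\,OPT$.*

*(ii) Unless P = NP, for no even $m\ge2$ does a polynomial-time algorithm always return a solution of cost less than $\alpha\,OPT+m\bar r$ on instances with $m$ facilities and $\bar r>0$.*

In particular, the pseudo-polynomial dependence on $Q$ in Theorem 3 cannot be removed even for two facilities, unless P = NP.

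## 7 Conclusions

We determined, up to constant factors, how the facilities affect the approximability of the VRPTF with metric routing costs and arbitrary tariffs. A ratio below 3.7 is attainable in time $(2Q)^{O(m)}$ times a polynomial, and under ETH a sublinear exponent gives no finite ratio. In polynomial time, the unavoidable loss is additive and has order $m\bar r$.

The ratio $3+\ln 2$ is not claimed to be optimal. Its excess over the published CVRP bounds comes mostly from doubling a tree in place of using Christofides' algorithm, and the same factor 2 is the published barrier for the $k$-TSP. We also leave open whether unit demands allow a constant ratio in time $f(m)\,|I|^{O(1)}$.

---

# e-companion

## 8 Proofs of statements

### Proof of Lemma 1

We first show that any $Z\subseteq X$ can be served at cost at most

$$r(C)+\hat w(Z_{\rm small})+2\hat w(Z_{\rm big}). \tag{2}$$

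Shortcut $C$ to $Z\cup\{0\}$. Lay out the stops, in tour order, as consecutive half-open intervals of lengths $q_v$. Place points at spacing $Q'=(1-\varepsilon)Q$ with a uniformly random offset, and mark each stop whose interval contains a point. Stop $v$ is marked with probability at most $q_v/Q'$. Every run of consecutive unmarked stops has load at most $Q'$.

At each marked stop, end the current route and start a new one.

- A marked small stop $v$ opens the new route, whose load is then at most $\varepsilon Q+Q'=Q$. This adds at most $2r_{0v}$.
- A marked big stop $v$ receives a route of its own. This adds at most $4r_{0v}$.

The expected cost is at most (2). Only $O(|Z|)$ offsets give different markings, so the best can be found.

Next, solve the set-covering linear program for the big stops, over all feasible routes that visit only big stops. Such a route has fewer than $1/\varepsilon$ stops, so the program has size $|I|^{O(1/\varepsilon)}$. Its optimal solution $\xi$ costs at most $R$.

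Fix a rational $\beta\in[\ln2,\ln2+\varepsilon]$, and select each route $\ell$ independently with probability $\min\{1,\beta\xi_\ell\}$. The expected cost of the selected routes is at most $\beta R$. A big stop remains uncovered with probability at most $e^{-\beta}\le1/2$. Remove repeated visits by shortcutting, and apply (2) to all uncovered stops.

The expected value of the resulting bound is at most $\beta R+r(C)+\hat w(X)$. This bound is an explicit multilinear function of the selections, so the method of conditional expectations makes the algorithm deterministic. □

### Proof of Lemma 3

While the remaining non-root nodes weigh at least $\gamma$, take a deepest node $v$ whose proper descendants weigh at least $\gamma$. The subtree of each child of $v$ weighs less than $2\gamma$. Collect such subtrees until their total weight first reaches $\gamma$. They form a set of weight less than $3\gamma$ with anchor $v$. Delete this set and repeat.

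The non-root nodes left at the end form the last set, anchored at the root. Every other set weighs at least $\gamma$, which bounds $K$. □

### Proof of Lemma 4

Let $x_j=\sum_iq_iz^-_{ij}/s_j$ and $y_j=\sum_iq_iz^+_{ij}/s_j$. Then

$$P=d(z^-)+\eta\sum_jx_j,\qquad P'=d(z^+)+\eta\sum_jy_j .$$

In particular $y_j\le1/2$, so the new slack $s_j(1+x_j-y_j)$ is positive. Since $-\ln(1+t)\le-t+t^2$ for $t\ge-1/2$,

$$H(z')-H(z)\le P'-P+\eta\sum_j(x_j-y_j)^2 .$$

Finally, $\sum_j(x_j-y_j)^2\le(\sum_jx_j)^2+(\sum_jy_j)^2\le(P^2+P'^2)/\eta^2$. □

### Proof of Lemma 5

*Step 1.* By Lemma 4, withdrawing the fraction $2\delta/\pi_i$ of the assignment of $i$ lowers $H$ by at least $2\delta-4\delta^2/\eta$. Withdrawing the rest does not raise $H$. The new arc costs at most $\delta$, so $\Psi$ falls by at least $\delta/2$.

From now on Step 1 does not apply, so all penalties are at most $2\delta$.

*Step 2.* Here $P=\pi_i/N$ and $P'=\mu_i/N$ are at most $2\delta/N$. By Lemma 4, $\Psi$ changes by at most

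$$-\frac{\delta}{N^2}+\frac{8\delta^2}{N^2\eta}\le-\frac{\delta}{2N^2}.$$

*Step 3.* A node of a set $X_s$ with $s\ne t$ has its parent in $X_s\cup\{h_s\}$, which is disjoint from $Y_t$. Hence $T_t$ is an arborescence, and

$$c(T_t)\le c(T)-c_T(X_t)+k_t\delta .$$

Every $i\in Y_t\setminus Z_t$ has $\pi_i=\mu_i<2\delta$, by (ii). From $G_t\ge0$ and $c_T(X_t)\le3\gamma$ we also get

$$(1+\varepsilon)\kappa_t+\pi(Y_t\setminus Z_t)\le3\gamma+\Pi_t. \tag{3}$$

In case (a), $P=\Pi_t\le12\gamma/\varepsilon$. By (3), $P'=\pi(Y_t\setminus Z_t)\le15\gamma/\varepsilon\le\eta/2$. Lemma 4 shows that $\Psi$ changes by at most

$$-G_t+\frac{369\gamma^2}{\varepsilon^2\eta}\le-\delta+\frac{369\cdot256}{2^{18}}\,\delta\le-\frac\delta2 .$$

In case (b), $3\gamma<\varepsilon\Pi_t/4$. Then (3) gives

$$\Pi_t-c(J)\ge\Pi_t-\kappa_t\ge\frac{\varepsilon\Pi_t-3\gamma}{1+\varepsilon}\ge\frac{3\varepsilon\Pi_t}{8}.$$

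Lemma 3 produces at most $1+\Pi_t/\gamma\le2\Pi_t/\gamma$ sets. The selected set therefore satisfies

$$\pi(X)-c_J(X)\ge\frac{3\varepsilon\gamma}{16}=3\delta,\qquad \pi(X)\le3\gamma .$$

Adding the anchor costs at most $\delta$, and withdrawing its assignment does not raise $H$. By Lemma 4, $\Psi$ changes by at most $\delta-3\delta+9\gamma^2/\eta\le-\delta$. □

### Proof of Theorem 1

*Running time.* Initially $\Psi\le N\delta$, and always $\Psi\ge0$. By Lemma 5 there are at most $2N^3$ changes. All entries of $z$ are multiples of $N^{-2N^3}$, so all numbers have polynomial size. The procedure never evaluates a logarithm.

*Comparison with a path.* Consider the state reached just before Step 4. Take an optimal path solution, with path $O$, non-root node set $V_O$ and assignment cost $D_O$.

Partition $V_O$ into $O_1,\dots,O_K$ as follows. Put $v$ in $O_t$ if the first node of $U$ at or after $v$ on the path belongs to $X_t$. If there is no such node, put $v$ in $O_1$.

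Let $v\in O_t$ lie outside $T_t$, and let $u$ be its predecessor on $O$. If $u$ also lies outside $T_t$, there are two cases:

- If $u\in Y_t$, then $u\in O_t$ by definition.
- If $u\in\bar U$, then $u$ is placed in the same set as its successor $v$.

Hence the arcs of $O$ whose heads lie in $O_t\setminus V(T_t)$ form a collection of rooted paths once $T_t$ is contracted. These paths cost at most $c_O(O_t)$, and they cover $V_O\cap Y_t$ and $O_t\cap\bar U$.

The additions in Step 3(ii) preserve the guarantee of Lemma 2, because each costs at most $(1+\varepsilon)\delta\le2\delta$. Therefore

$$(1+\varepsilon)\kappa_t+\pi(Y_t\setminus Z_t)-\Pi_t\le(1+\varepsilon)c_O(O_t)+\pi(Y_t\setminus V_O)-\pi(O_t\cap\bar U).$$

Since $G_t<\delta$, this implies

$$c_T(X_t)+\pi(O_t\cap\bar U)\le(1+\varepsilon)c_O(O_t)+\pi(Y_t\setminus V_O)+(k_t+1)\delta .$$

Sum over $t$, use $\sum_tk_t\le K$, and add $\pi(\bar U\setminus V_O)$ to both sides:

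$$c(T)+\pi(\bar U)\le(1+\varepsilon)c(O)+\pi(W\setminus V_O)+2K\delta. \tag{4}$$

*Removing the prices.* Step 2 does not apply, so $\pi_i\le\mu_i+\delta/N$ for all $i\in W$. The path solution assigns $W\setminus V_O$ within the budgets. Thus

$$\pi(W\setminus V_O)\le D_O+\sum_j\lambda_jb_j+\delta .$$

On the other hand, $\lambda_js_j=\eta$ gives

$$\pi(\bar U)=d(z)+\sum_j\lambda_j(b_j+1-s_j)\ge d(z)+\sum_j\lambda_jb_j-m\eta .$$

Lemma 3 gives $2K\delta\le2\delta+\varepsilon c(T)/8$. Substituting these three bounds in (4) yields

$$(1-\varepsilon/8)\,c(T)+d(z)\le(1+\varepsilon)c(O)+D_O+m\eta+3\delta .$$

Consequently

$$c(T)+d(z)\le(1+2\varepsilon)\Omega+\tfrac87(m\eta+3\delta).$$

*Rounding.* The linear program of Step 4 has $|\bar U|+m$ constraints besides nonnegativity, so a basic solution splits at most $m$ nodes. Attaching these nodes costs at most $m\delta$. The remaining load of facility $j$ is an integer smaller than $b_j+1$, so the budgets hold. The total additive term is at most $2m\eta=2^{19}m\delta/\varepsilon^4$. □

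### Proof of Theorem 2

The arc costs are at most $4\bar r+4\bar r=\delta$.

In an optimal solution, the transhipped demand is at most $mQ$, so at most $m/\varepsilon$ big customers are transhipped. Give each of them a route of its own, and shortcut all facilities. The resulting routes visit every big customer, and they cost $R\le R^*+2m\bar r/\varepsilon$.

Concatenating and shortcutting these routes gives a path solution of AP. By (1),

$$\Omega\le2R+\frac{R}{1-\varepsilon}+D^*\le(3+2\varepsilon)R+D^* .$$

The tour built from $T$ and the charges $\hat w$ of its stops together cost at most $c(T)$. The big customers alone can be served at cost $R$. By Lemma 1 and Theorem 1, the total cost is at most

$$(1+2\varepsilon)\Omega+2^{22}m\bar r/\varepsilon^4+(\ln2+\varepsilon)R+2m\bar r .$$

Since $(1+2\varepsilon)(3+2\varepsilon)\le3+10\varepsilon$, the stated bound follows. □

### Proof of Lemma 6

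Let $\nu_t(X)$ be the number of components of the graph on $X$ formed by the edges of cost at most $t$. By Kruskal's algorithm,

$$\mathrm{mst}(X)-\mathrm{mst}^\Delta(X)=\int_\Delta^\infty(\nu_t(X)-1)\,dt .$$

Put $\tau=\varepsilon\Delta$. For $t\ge\Delta$, every component on $X$ meets $S$, so $\nu_t(X)\le\nu_t(S)$.

Let $a_t$ be the number of edges of $O$ that are longer than $t$. Deleting them leaves at most $1+a_t$ components. Map each node of $O$ to a nearest node of $S$, keeping $S$ fixed. This lengthens each edge by at most $2\tau$, so $\nu_{t+2\tau}(S)-1\le a_t$. Hence

$$\int_{\Delta+2\tau}^\infty(\nu_t(S)-1)\,dt\le\int_\Delta^\infty a_t\,dt=r(O)-r^\Delta(O).$$

Finally, $\Delta(\nu_\Delta(S)-1)\le\mathrm{mst}(S)\le r(O)$. The interval $[\Delta,\Delta+2\tau]$ therefore contributes at most $2\tau\,r(O)/\Delta=2\varepsilon\,r(O)$. □

### Proof of Theorem 3

*Running time.* There are polynomially many values of $B$, and at most $(Q+1)^{2m}$ choices of $L$ and $L'$. Put $k=\lceil3h/\varepsilon\rceil=O(m/\varepsilon^7)$. The set $S_0$ has at most $k$ elements and is drawn from at most $2hQ\le kQ$ customers, so there are at most $(eQ)^k$ choices. Step 3 takes $O(nm(Q+1)^m)$ operations. Steps 4 and 5 take time $|I|^{O(1/\varepsilon)}$.

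*A reference solution.* If $OPT>0$, fix the value of $B$ with $OPT\le B<2\,OPT$. If $OPT=0$, fix $B=2^{-5}$.

In an optimal solution, give a route of its own to every near big customer that is transhipped, and shortcut the facilities that are left unused. At most $m/\varepsilon$ customers move, at a total cost of at most $2\tau m/\varepsilon\le\varepsilon B$. The resulting *reference solution* has routing cost $R$ and assignment cost $D$ with

$$R\le R^*+\varepsilon B\le2B,\qquad D\le D^*\le B .$$

Let $O$ be a tour through the depot and the reference stops, with $r(O)\le R$.

A route that visits a far customer costs more than $2\tau$, so there are at most $h$ such routes. Thus at most $hQ$ far customers are visited, and at most $mQ\le hQ$ are transhipped. Hence $B$ is not discarded.

*The right choice in Step 2.* Let $L_j$ be the reference load of facility $j$. Let $S_0$ consist of the following customers, all visited in the reference solution:

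- The far big ones. There are at most $h/\varepsilon$ of them.
- Those with $w_i>\Delta$. They are far, since $r_{0i}\ge w_i/2>\tau$. By (1) there are at most $2B/\Delta\le h$ of them.
- A maximal set of far ones whose pairwise distances exceed $\tau$. They lie on $O$, so there are at most $R/\tau\le2h$ of them.

Thus $|S_0|\le3h/\varepsilon$. Every node of $S$ lies on $O$, and every node of $O$ is within distance $\tau$ of $S$. Every customer on $O$ is either in $S$ or flexible. In particular, the reference solution tranships all rigid customers. Let $L'_j$ be their load at facility $j$.

Write $D=D_{\rm rig}+D_{\rm flex}$ for the reference assignment costs of the rigid and the flexible customers. Step 3 finds an assignment of cost at most $D_{\rm rig}$.

*The cost of Step 4.* All arc costs are at most $2\Delta+2\Delta=\delta$. Let $X^*$ be the set of flexible customers on $O$. Dropping the last edge of $O$ gives a path solution of AP, so

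$$\Omega\le2r^\Delta(O)+\hat w(X^*)+D_{\rm flex}\le4R+D\le9B .$$

The additive term of Theorem 1 equals $\varepsilon B$. Let $X$ be the set of flexible customers in $T$, and let $D'$ be the assignment cost returned by Procedure LS. The arborescence $T$ spans $S\cup X$, so

$$2\,\mathrm{mst}^\Delta(S\cup X)+\hat w(X)+D'\le c(T)+D'\le2r^\Delta(O)+\hat w(X^*)+D_{\rm flex}+19\varepsilon B. \tag{5}$$

*The cost of Step 5.* The big stops of $S\cup X$ are exactly the big stops of the reference solution, with the same loads. They can therefore be served at cost $R$. By Lemma 1, the total cost is at most

$$2\,\mathrm{mst}(S\cup X)+\hat w(X)+\hat w(S)+(\ln2+\varepsilon)R+D'+D_{\rm rig},$$

where $\hat w_0=0$. Apply Lemma 6 and then (5). The terms in $r^\Delta(O)$ cancel, and the cost is at most

$$(2+4\varepsilon)\,r(O)+\hat w(S\cup X^*)+(\ln2+\varepsilon)R+D+19\varepsilon B .$$

The set $S\cup X^*$ consists of the depot and the reference stops, so (1) gives $\hat w(S\cup X^*)\le(1+2\varepsilon)R$. The cost is thus at most

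$$(3+\ln2+7\varepsilon)R+D+19\varepsilon B\le(3+\ln2)R^*+D^*+37\varepsilon B .$$

If $OPT>0$, the claim follows from $B<2\,OPT$. If $OPT=0$, the cost is an integer smaller than 1, and hence is zero. □

### Proof of Theorem 4

Place the depot and all facilities at the centre of a star. Place each customer at its own leaf, at distance 1. Let all assignment costs be zero. Then $\bar r=1$, and every solution costs exactly twice the number of customers it visits.

(i) Given $n$ items and $m$ bins of capacity $Q$, create one customer per item, with the item size as demand and $F_i=V_F$. Then $OPT=0$ if and only if the items fit. An algorithm with any finite ratio decides this, which contradicts the theorem of Bringmann et al. (2026).

(ii) Take a Partition instance whose numbers sum to $2Q$ and are each at most $Q$. Create $m/2$ copies of it, and allow the customers of each copy to use only two facilities reserved for that copy.

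If a partition exists, then $OPT=0$, and the algorithm returns a solution of cost less than $m$. Otherwise every copy has a visited customer, and every solution costs at least $m$. The algorithm would therefore decide Partition in polynomial time. □
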